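# The Variety of Order Algebras Is Inherently Nonfinitely Based: A Dichotomy for Product-Closed Classes of Reflexive Approximation Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reflexive relation $R$ becomes a groupoid when $ab$ is taken to be $a$ if $Rab$, and $b$ otherwise. For equivalences, Ježek and McKenzie found a finite basis of the resulting identities. In this paper it is shown that, among classes of reflexive relations closed under finite products, only classes of equivalences have a finite basis. Every other such class generates a locally finite variety that lies in no finitely based locally finite variety. Partial orders, quasi-orders, tolerances and up-directed parthood relations are examples. Further, any finite set of identities of such a class that implies its identities in 13 variables defines a variety with an unsolvable word problem. Inherent nonfinite basedness is also proved without closure under products, whenever the relations contain arbitrarily long induced paths.

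## 1. Introduction

One approach to the algebraic semantics of rough sets replaces the relation of an approximation space $\langle S,R\rangle$ by a binary operation. Mani and Radeleczki [10] discuss two constructions. The first, due to Chajda and Länger [4], chooses upper bounds in an up-directed space. The second needs no choices:
$$ab=\begin{cases}a&\text{if }Rab,\\ b&\text{otherwise.}\end{cases}\tag{grp}$$
For equivalences, the identities of (grp) have a finite basis [9]. This result is recalled in [10, §2.5], where it is noted that the construction extends to partial orders and quasi-orders. The question studied here is how far a finite equational semantics extends with it.

The closest earlier work is that of Freese, Ježek, Jipsen, Marković, Maróti and McKenzie [5]. They call the groupoid of a poset an *order algebra*, and prove that the variety generated by order algebras is locally finite and not finitely based. The identities of tournaments are not finitely based either [8], and those in three variables do not imply local finiteness [7].

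The absence of a finite basis does not exclude a good finite approximation. Finitely many valid laws might still force finitely generated models to be finite, or keep the word problem solvable. Three results are proved in this direction.

- If the relations in a class of reflexive spaces contain arbitrarily long induced paths, then every finite set of their identities has an infinite, finitely generated model (Theorem 6). In particular, the variety of order algebras is inherently nonfinitely based.
- For posets and for tolerances, every finite set of valid identities that implies those in 13 variables defines a variety with an unsolvable word problem (Theorem 10).
- For a class of reflexive spaces closed under finite products, either all relations are equivalences and there is a finite basis, or both conclusions above hold (Theorem 11).

The idea of unrolling a long cycle to obtain an infinite, finitely generated algebra comes from the shift-automorphism method of Baker, McNulty and Werner [2]. Other examples of inherent nonfinite basedness among idempotent algebras are in [6] and [1]. The method of [2] sends products of distant elements to an absorbing element, whereas (grp) always returns one of its arguments. Graph coverings are used here instead. For periodic semigroups, links between local finiteness and word problems were established by Sapir (see [11]).

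Background is collected in the next section. Two kinds of twisted groupoids are constructed in the third section, and one of them is illustrated in the fourth. Local finiteness is treated in the fifth section and word problems in the sixth. The dichotomy is proved in the seventh, and open questions are listed in the last.

## 2. Some Background

### 2.1. Approximation Spaces and Groupoids

A *space* is a nonempty set with a reflexive relation $R$, written in prefix notation. It is also regarded as a groupoid under (grp). These groupoids are exactly the *conservative* ones, meaning that $ab\in\{a,b\}$ always holds. A *tolerance space* is a space with symmetric $R$.

Every space satisfies
$$xx=x,\qquad (xy)y=xy,\qquad (x((xy)x))x=(xy)x.\tag{cons}$$
The last identity says that $t\mapsto (xt)x$ is idempotent. Every tolerance space also satisfies
$$x(yx)=x.\tag{tol}$$

Points $a,b$ are *adjacent* if $Rab$ or $Rba$. Connectedness refers to adjacency. An *induced path* is a sequence of distinct points $s_1,\dots,s_m$ in which $s_i$ and $s_j$ are adjacent exactly when $|i-j|\le1$. It is *descending* if $Rs_{i+1}s_i$ for all $i<m$. The reverse relations are allowed to hold as well.

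As in [10], a set is *nbd-closed* if it contains the neighborhood $[a]=\{x:Rxa\}$ of each of its points $a$. The least nbd-closed set containing $s$ is denoted by ${\downarrow}s$. It is connected, and $y\in{\downarrow}s$ implies $xy\in{\downarrow}s$ for every $x$.

### 2.2. Information Tables and Products

The *product* of finitely many spaces carries the componentwise relation. Its groupoid is in general not the direct product of their groupoids. A nonempty class of spaces is *product-closed* if it is closed under finite products of spaces.

Such classes arise from information tables. Suppose that attribute values are compared by a fixed reflexive relation, and that two objects are related when their values are related for every attribute. A finite table with distinct rows then determines a subspace of a finite power of the space of values.

**Proposition 1.** Let $\mathcal K$ be product-closed.

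1. If some member of $\mathcal K$ is not symmetric, then every finite poset is isomorphic to a subspace of a member of $\mathcal K$.
2. If some member is symmetric but not transitive, then the same holds for every finite tolerance space.

*Proof.* In the first case some member contains a two-element chain. A finite poset embeds in a power of this chain through the characteristic functions of its principal up-sets.

In the second case take $a,b,c$ with $Rab$, $Rbc$ and $\neg Rac$. On a given finite tolerance space, use the following maps. For each point $u$, send $u$ to $a$ and all other points to $b$. For each unrelated pair $u,v$, send $u$ to $a$, $v$ to $c$, and all other points to $b$. These maps preserve the relation. Together they separate points and detect every unrelated pair. ∎

### 2.3. Algebraic Concepts

Let $\mathcal V(\mathcal K)$ be the variety generated by the groupoids of a class $\mathcal K$ of spaces. The varieties generated by all posets, all tolerance spaces and all spaces are denoted by $\mathcal P$, $\mathcal T$ and $\mathcal C$ respectively.

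A $k$-generated conservative groupoid has at most $k$ elements. So the free $k$-generated member of $\mathcal V(\mathcal K)$ embeds in a finite direct product of finite subgroupoids of members of $\mathcal K$. Hence $\mathcal V(\mathcal K)$ is locally finite, and:

> **(lift)** Every finitely generated member of $\mathcal V(\mathcal K)$ is a homomorphic image of a finite subgroupoid of a direct product of members of $\mathcal K$.

For a variety $\mathcal V$, let $\mathcal V_n$ be the variety defined by the identities of $\mathcal V$ in at most $n$ variables. A groupoid is in $\mathcal V_n$ exactly when its $n$-generated subgroupoids are in $\mathcal V$. Every finitely based variety containing $\mathcal V$ contains $\mathcal V_n$ for all large $n$. If $\mathcal V$ is locally finite, then each $\mathcal V_n$ is finitely based [3].

A locally finite variety is *inherently nonfinitely based* if no finitely based locally finite variety contains it. A variety has an *unsolvable word problem* if, for some finite presentation in that variety, no algorithm decides equality of terms in the generators. A *polynomial* is a unary map given by a term with constants.

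**Theorem 2** (Ježek and McKenzie [9]). The variety generated by the groupoids of all equivalence relations is finitely based.

## 3. Twisted Groupoids: Basic Results

**Definition.** Let $\pi:T\to S$ be a map between spaces, and let $Y\subseteq S$. The map is *trivial over* $Y$ if $\pi^{-1}(Y)$ can be identified with $Y\times I$, for a nonempty set $I$, so that $\pi$ is the first projection and
$$R\,(p,i)\,(q,j)\quad\text{if and only if}\quad i=j\ \text{ and }\ Rpq.$$
Such an identification is a *trivialization*, and the sets $Y\times\{i\}$ are its *sheets*.

Throughout this section $n\ge2$.

**Definition.** Suppose that $\pi$ is trivial over every set of at most $n$ points. The *twisted product* $\mathsf A(\pi)$ is the set $T$ with the following operation. If $R\,\pi(x)\,\pi(y)$, then $x\circ y$ is the unique $p$ with $\pi(p)=\pi(x)$ and $Rpy$. Otherwise $x\circ y=y$.

**Proposition 3.** Every $n$-generated subgroupoid of $\mathsf A(\pi)$ embeds in a direct product $Y\times I$, where $Y\subseteq S$ has at most $n$ points and $I$ satisfies $ij=j$.

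*Proof.* Let $Y$ be the image of the generators. In a trivialization over $Y$, the operation is $(p,i)\circ(q,j)=(pq,j)$. ∎

**Definition.** Suppose that $\pi$ is trivial over every union of at most $n$ sets of the form ${\downarrow}s$. A *section over* ${\downarrow}s$ is a subset of $\pi^{-1}({\downarrow}s)$ that meets each of its connected components in exactly one point.

The *twisted power* $\mathsf B(\pi)$ is the set of all sections, over all the sets ${\downarrow}s$. The product $xy$ is obtained from $y$ by replacing each $q\in y$ with the point $p\in x$ satisfying $Rpq$, whenever there is one.

**Proposition 4.** In this context, all of the following hold.

1. The product is well defined. If $y$ is a section over ${\downarrow}t$, then so is $xy$.
2. The fibres $\bar s=\pi^{-1}(s)$ form a subgroupoid isomorphic to $S$.
3. Every $n$-generated subgroupoid embeds in a direct power $Y^I$, where $Y$ is a union of at most $n$ sets ${\downarrow}s$.

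*Proof.* Take a trivialization over a set containing ${\downarrow}s$. Since ${\downarrow}s$ is connected, the components of its preimage are the sets ${\downarrow}s\times\{i\}$. So the sections over ${\downarrow}s$ are exactly the graphs of functions $I\to{\downarrow}s$.

Let $x,y$ be sections over ${\downarrow}s,{\downarrow}t$. In a trivialization over a set containing both, they are the graphs of functions $f,g$. The only point of $x$ that can be related to $(g(i),i)$ is $(f(i),i)$. Thus $xy$ is the graph of $i\mapsto f(i)g(i)$, whose values lie in ${\downarrow}t$. This proves (1), and constant functions give (2).

By (1), the sections over ${\downarrow}s_1,\dots,{\downarrow}s_n$ together form a subgroupoid. One trivialization over the union $Y$ embeds it in $Y^I$. ∎

## 4. Illustrative Example

Let $T$ be the infinite fence
$$\cdots>a_0<b_0>a_1<b_1>a_2<\cdots .$$
Reduce the subscripts modulo an even number $N>n$ to obtain a crown $S$. A union of $n$ principal down-sets of $S$ omits some $b_k$, so the projection $\pi:T\to S$ is trivial over it. By Proposition 4, $\mathsf B(\pi)$ satisfies all identities of order algebras in $n$ variables.

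A section over ${\downarrow}b_k$ is a function $\mathbb Z\to\{a_k,b_k,a_{k+1}\}$. Sections multiply pointwise, except that the index in $\mathbb Z$ shifts by one at one chosen place on the crown.

The polynomial $x\mapsto(a_{k+1}x)b_{k+1}$ sends $a_k$ to $b_{k+1}$ and $b_k$ to $a_{k+1}$. It therefore carries a two-valued pattern from $\{a_k,b_k\}$ to $\{a_{k+1},b_{k+1}\}$. After $N$ such steps the pattern returns to $\{a_0,b_0\}$, shifted by one. So the constants, together with a section that takes the value $b_0$ once and $a_0$ elsewhere, generate an infinite groupoid.

This already shows that $\mathcal P$ is inherently nonfinitely based. The next section removes all assumptions on the orientation of the path.

## 5. Long Paths and Local Finiteness

**Proposition 5.** Let $\ell\ge2$, and let $P$ be an induced path that is sufficiently long in terms of $\ell$. There are $N\ge2\ell$ and a reflexive relation on $\mathbb Z$, invariant under translation by $N$, with the following properties.

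1. Integers $i,j$ are adjacent exactly when $|i-j|\le1$. Any $\ell$ consecutive integers, in their order, form a copy of a segment of $P$.
2. The projection $\pi:\mathbb Z\to\mathbb Z_N$ is trivial over every proper subset, where $\mathbb Z_N$ has the image relation.
3. Every $Y\subseteq\mathbb Z_N$ with at most $\ell$ points embeds in a direct power of the groupoid $P$.

*Proof.* Two consecutive points of $P$ are related in one of three ways. So segments with $\ell$ points have at most $3^{\ell-1}$ patterns. Among those starting at positions $1,1+2\ell,1+4\ell,\dots$, two have the same pattern, say at $i$ and $i+N$. Repeat periodically the pattern between positions $i$ and $i+N$. This gives (1).

If $\pi(c)\notin Y$, then the points of $c+N\mathbb Z$ cut $\pi^{-1}(Y)$ into mutually nonadjacent copies of $Y$. This gives (2).

For (3), let $X$ be a connected component of $Y$, and adjoin to $X$ a point $*$ adjacent to no point of $X$. The map $Y\to X\cup\{*\}$ that fixes $X$ and sends everything else to $*$ is a groupoid homomorphism. These maps separate the points of $Y$. Each $X$ is a copy of a segment of $P$, and a distant point of $P$ can serve as $*$. ∎

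**Theorem 6.** Suppose that the members of a class $\mathcal K$ of spaces contain arbitrarily long induced paths. Then for every $n$ there is an infinite, finitely generated groupoid whose $n$-generated subgroupoids embed in direct products of members of $\mathcal K$. Consequently $\mathcal V(\mathcal K)$ is inherently nonfinitely based.

*Proof.* It may be assumed that $n\ge2$.

**Case 1: there are arbitrarily long descending induced paths.** Apply Proposition 5 to one of them, $P$, with $\ell=n$. A groupoid satisfying $ij=j$ embeds in a direct power of two nonadjacent points of $P$. By Propositions 3 and 5, every $n$-generated subgroupoid of $\mathsf A(\pi)$ embeds in a direct power of $P$.

Here $R\,(k+1)\,k$ holds for all $k$. So $j\circ k=k+1$ whenever $j\equiv k+1\pmod N$. The subgroupoid generated by $0,\dots,N-1$ therefore contains every nonnegative integer.

**Case 2: descending induced paths have at most $r$ points.** Apply Proposition 5 to a long induced path $P$, with $\ell=2rn$. No $r+1$ consecutive integers form a descending path in either direction. Hence each set ${\downarrow}s$ in $\mathbb Z_N$ has at most $2r-1$ points, and a union of $n$ of them has fewer than $\ell$. By Propositions 4 and 5, $\mathsf B(\pi)$ is defined and its $n$-generated subgroupoids embed in direct powers of $P$.

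For integers $c,p,q$, put
$$\bar c=c+N\mathbb Z,\qquad \langle p,q\rangle=(\bar p\setminus\{p\})\cup\{q\}.$$
Suppose that $\langle p,q\rangle$ is a section and that $|c-p|,|c-q|\le r+1$. Since $N\ge 8r$, no point of $\bar c$ other than $c$ is adjacent to $p$ or $q$. The definition of the product gives
$$\bar c\,\langle p,q\rangle=\langle cp,cq\rangle,\qquad \langle p,q\rangle\,\bar c=\langle pc,qc\rangle,\tag{move}$$
where the products inside the brackets are given by (grp) on $\mathbb Z$.

The set $\langle0,1\rangle$ is a section, because $0$ and $1$ are adjacent. Start from it and proceed as follows. Given $\langle p,q\rangle$ with $\{p,q\}=\{j,k\}$ and $j<k$, let $c=k+1$. Note that $j$ and $c$ are not adjacent.

- If $Rkc$, multiply on the right by $\bar c$. The new pair is $\{jc,kc\}=\{c,k\}$.
- Otherwise $Rck$ holds. Multiply on the left by $\bar c$. The new pair is $\{cj,ck\}=\{j,c\}$.

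A step of the first kind makes $|p-q|=1$. A step of the second kind increases $|p-q|$ by one. At most $r-1$ steps of the second kind occur in succession, since they trace a descending path. So $1\le|p-q|\le r$ throughout, and (move) always applies.

In this range the set $\langle p,q\rangle$ determines $p$ and $q$. Their maximum increases at every step. Thus the $N$ fibres and $\langle0,1\rangle$ generate an infinite subgroupoid.

In both cases $\mathcal V(\mathcal K)_n$ is not locally finite, which proves the last assertion. ∎

**Corollary 7.** The varieties $\mathcal P$, $\mathcal T$ and $\mathcal C$ are inherently nonfinitely based. So is the variety generated by any infinite connected space in which each point is adjacent to finitely many points.

*Proof.* Fences and symmetric paths give the first assertion. In the second, distances are unbounded and shortest paths are induced. ∎

**Remark.** The groupoids in Theorem 6 also satisfy all quasi-identities of $\mathcal K$ in $n$ variables. So finitely many valid quasi-identities cannot force local finiteness either.

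## 6. Word Problems

In Section 4 a pattern recorded how often it had travelled around a cycle. The cycle is now replaced by a complex with a prescribed fundamental group. The twisted groupoids will distinguish walks that are not homotopic. The main task is to show that identities in a fixed number of variables identify homotopic walks.

### 6.1. Groups and Digraphs

The following classical facts are used (see [12, Chapters 11–12] and [13, Chapter 3]).

- Some finitely presented group has an unsolvable word problem (Novikov and Boone).
- Every finitely presented group is the fundamental group of a finite connected simplicial complex.
- A closed edge walk is null-homotopic exactly when it can be reduced to the trivial walk by exchanges $(u,u)\leftrightarrow(u)$ and $(u,v,t)\leftrightarrow(u,t)$, where $u,v,t$ lie in a simplex.

A digraph is *levelled* if its vertices have levels in $\mathbb Z_4$ and each arc raises the level by one. It then has no loops and no pairs of opposite arcs. A *covering* $\tilde D\to D$ is a surjective digraph map under which each arc lifts uniquely at each vertex above either of its ends.

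An *elementary move* on a directed walk replaces a subwalk $P$ by a directed walk $Q$ with the same ends. Both must have even length, possibly zero, and together they must visit at most four vertices.

**Proposition 8.** Let $G$ be a finitely presented group, and let $n\ge2$. There is a finite connected levelled digraph $D$, in which every vertex has incoming and outgoing arcs, together with a vertex $o$ and a covering $\tilde D\to D$. There is also a computable assignment of closed directed walks $W_w$ at $o$ to group words $w$. These satisfy the following conditions.

1. Every closed walk of length at most $2n$ in the underlying graph of $D$ has only closed lifts.
2. If $w\ne1$ in $G$, then no lift of $W_w$ is closed.
3. If $w=1$ in $G$, then elementary moves reduce $W_w$ to the walk of length zero.

*Proof.* Take a finite connected complex with fundamental group $G$. Its open vertex stars are contractible and form a cover with a positive Lebesgue number. After sufficiently many barycentric subdivisions, every closed edge walk of length at most $2n$ lies in one of the original stars, and so is null-homotopic. Let $\Gamma$ be the resulting 1-skeleton, and let $\tilde\Gamma$ be the 1-skeleton of the universal cover.

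Put $D=\Gamma\times\mathbb Z_4$, with $(u,i)\to(v,i+1)$ whenever $u=v$ or $uv$ is an edge. Define $\tilde D$ from $\tilde\Gamma$ in the same way, and fix $o=(u_0,0)$. Closed directed walks at $o$ correspond to closed walks at $u_0$ of length divisible by four, where a step is allowed to be a *stay* at a vertex. Choose such a walk for each generator of $G$ and for its inverse, and define $W_w$ by concatenation. Conditions (1) and (2) follow from path lifting in the universal cover.

Changing one inner vertex of a walk is an elementary move. So is inserting or deleting four consecutive stays. A stay can be shifted by the move $(u,u,v)\leftrightarrow(u,v,v)$. Hence any two ways of padding a closed edge walk with stays, to lengths divisible by four, are connected by elementary moves. After padding, an exchange $(u,v,t)\leftrightarrow(u,t)$ becomes the move $(u,v,t)\leftrightarrow(u,u,t)$. This proves (3). ∎

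### 6.2. Transport of Tokens

**Definition.** For a levelled digraph $D$, a space $F(D)$ and polynomials $\tau_d$ are defined in two ways. In each case, let $F(D)\to A$ be a groupoid homomorphism, and denote elements of $F(D)$ and their images by the same letters.

- **Order case.** $F(D)$ is the poset on the symbols $a_d,b_d$ for $d\in D$. Its only strict comparabilities are $a_e<b_d$ for $e=d$ or $d\to e$. Put
$$\tau_d(x)=(b_d(a_dx))b_d.$$
An element $z\in A$ is a *token at* $d$ if $a_dz=a_d$ and $z=\tau_d(y)$ for some $y\in A$.

- **Tolerance case.** $F(D)$ is $D$ with the reflexive symmetric closure of its arcs. Put
$$\tau_d(x)=dx.$$
An element $z\in A$ is a *token at* $d$ if $z=\tau_d(y)$ and $yd=c$ for some $y\in A$ and some arc $c\to d$.

For a walk $W=(d_0,\dots,d_k)$, let $\tau_W$ be the result of applying $\tau_{d_1},\dots,\tau_{d_k}$ in this order. Concatenation of walks is written from left to right.

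In the order case, the absence of opposite arcs gives
$$\tau_e(a_d)=b_e\quad\text{and}\quad\tau_e(b_d)=a_e\qquad\text{whenever }d\to e.\tag{swap}$$

**Proposition 9.** Assume that $A\in\mathcal C_{13}$ in the order case, and that $A\in\mathcal T_{13}$ in the tolerance case. Let $z$ be a token at $d$.

1. If $d\to e$, then $\tau_e(z)$ is a token at $e$.
2. Let $P,Q$ be walks from $d$ to $e$ as in an elementary move, and let $U=(e,f,g)$ be a directed walk. Then $\tau_{PU}(z)=\tau_{QU}(z)$.

*Proof.* Let $y$ witness that $z$ is a token. Each assertion involves at most six vertices of $D$. The corresponding elements of $F(D)$ and the element $y$ generate a subgroupoid $A_0$ with at most 13 generators.

By (lift), there is a surjective homomorphism $\varphi:B\to A_0$, where $B$ is a finite subgroupoid of a direct product of spaces. In the tolerance case these are tolerance spaces. A preimage under $\varphi$ is called a *lift*. Fix a lift $\hat s$ of each generator $s$.

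**Order case.** Call an element of $B$ a *mixture* of some given elements if it agrees with one of them in each coordinate. Polynomials act coordinatewise. So two polynomials that agree on some elements agree on all their mixtures.

*Step 1: merging the lifts of $b_v$.* Let $v$ be one of the vertices involved. For lifts $x,x'$ of $b_v$, consider the polynomial
$$t\mapsto(xt)x'.$$
It maps lifts of $b_v$ to lifts of $b_v$. By (cons), it sends both $x$ and $x'$ to $xx'$. On $A_0$ it induces the idempotent map $t\mapsto(b_vt)b_v$.

Since $B$ is finite, a composite of such polynomials sends all lifts of $b_v$ to one lift $b_v^*$. Follow this composite by $t\mapsto(b_v^*t)b_v^*$, and call the result $\sigma_v$. Put
$$\hat\tau_v(t)=\sigma_v\big((\hat b_v(\hat a_vt))\hat b_v\big).$$
By (cons) and (swap), this polynomial has three properties.

- It induces $\tau_v$ on $A_0$.
- Each of its values $\alpha$ satisfies $\alpha b_v^*=\alpha$.
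- For an arc $u\to v$, it sends every lift of $a_u$ to $b_v^*$, and every lift of $b_u$ to a lift of $a_v$.

*Step 2: lifting the token.* The element $\hat z=(\hat b_d(\hat a_d\hat y))\hat b_d$ is a lift of $z$. Consider a coordinate in which it differs from both $\hat a_d$ and $\hat b_d$. By conservativity, $\hat z=\hat a_d\hat y=\hat y$ in that coordinate, and so $\hat z=\hat a_d\hat z$ there. Therefore $\hat z$ is a mixture of
$$\hat b_d,\qquad\hat a_d,\qquad\hat a_d\hat z.\tag{mix}$$
The last two are lifts of $a_d$, because $a_dz=a_d$.

*Step 3: proof of (1).* By Steps 1 and 2, $\hat\tau_e(\hat z)$ is a mixture of $b_e^*$ and $\alpha=\hat\tau_e(\hat b_d)$. Here $\alpha$ is a lift of $a_e$. Since $\alpha\alpha=\alpha b_e^*=\alpha$, it follows that $\alpha\,\hat\tau_e(\hat z)=\alpha$. Applying $\varphi$ gives $a_e\tau_e(z)=a_e$.

*Step 4: proof of (2).* The polynomial $\hat\tau_U$ sends all lifts of $a_e$ to $\hat\tau_g(b_f^*)$, and all lifts of $b_e$ to $b_g^*$. The walks $P,Q$ have even length. So both $\hat\tau_P$ and $\hat\tau_Q$ send lifts of $a_d$ to lifts of $a_e$, and lifts of $b_d$ to lifts of $b_e$. Thus $\hat\tau_{PU}$ and $\hat\tau_{QU}$ agree on the three elements in (mix), and hence on $\hat z$. Apply $\varphi$.

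**Tolerance case.** Let $J$ be the set of coordinates in which $\hat y$ and $\hat d$ are unrelated. Call $x\in B$ *good* if it agrees with $\hat d$ on $J$. Good elements form a subgroupoid.

For good $x$, let $x^\sharp$ be the tuple that agrees with $\hat y$ on $J$ and with $x$ elsewhere. Then
$$\hat d\hat y=\hat d^{\,\sharp},\qquad x'x^\sharp=(x'x)^\sharp\quad\text{for good }x,x'.\tag{sharp}$$
For a vertex $v$, let $Z_v$ be the set of elements $\varphi(x^\sharp)$, where $x$ is a good lift of $v$ with $x^\sharp\in B$. By (sharp), $z\in Z_d$.

*Step 1: good lifts exist.* The elements $\hat y\hat d$ and $\hat d$ are good lifts of $c=yd$ and $d$. Suppose that $u\to v\to t$, and that $x,x'$ are good lifts of $u,v$. Then $x(\hat t x')$ is good by (tol). It lifts $u(tv)=ut=t$, since the levels of $u$ and $t$ differ by two. By induction, every vertex on the given directed walks from $d$ has a good lift.

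*Step 2: proof of (1).* Let $x$ be a good lift of $e$. Then $\hat d^{\,\sharp}x=\hat d x$, since both sides equal $\hat d$ on $J$ and the left factors agree elsewhere. Hence $ze=de=d$. So $z$ witnesses that $ez$ is a token at $e$.

*Step 3: walks are reversible.* Let $W=(v_0,\dots,v_k)$ be an undirected walk through vertices with good lifts, and take $\varphi(x_0^\sharp)\in Z_{v_0}$. For $j\ge1$, obtain $x_j$ by multiplying $x_{j-1}$ on the left by a good lift of $v_j$. Then $x_j$ is a good lift of $v_j$, and $x_j^\sharp\in B$ by (sharp).

In every coordinate $x_j$ and $x_{j-1}$ are related. So $x_jx_{j-1}=x_j$ and $x_{j-1}x_j=x_{j-1}$. Writing $W^{-1}$ for the reversed walk, (sharp) gives
$$\tau_W(\varphi(x_0^\sharp))=\varphi(x_k^\sharp),\qquad\tau_{W^{-1}}(\varphi(x_k^\sharp))=\varphi(x_0^\sharp).$$
Thus $\tau_W$ is a bijection $Z_{v_0}\to Z_{v_k}$ with inverse $\tau_{W^{-1}}$.

*Step 4: proof of (2).* Suppose that $W$ is closed. Multiply $x_k$ on the left successively by $x_1,\dots,x_k$. Each coordinate either never changes, or takes the value of some $x_j$ and then follows $x_{j+1},\dots,x_k$. So the result is $x_k$.

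By (sharp), $\tau_W$ therefore has the same value at $\varphi(x_k^\sharp)$ as at $\varphi(x_0^\sharp)$. These two elements are equal by injectivity. Hence $\tau_W$ is the identity on $Z_{v_0}$. Applying this to $W=Q^{-1}P$ and $\tau_Q(z)\in Z_e$ gives $\tau_P(z)=\tau_Q(z)$, which implies (2). ∎

### 6.3. The Reduction

**Theorem 10.** Let $\mathcal W$ be a finitely based variety such that
$$\mathcal P\subseteq\mathcal W\subseteq\mathcal C_{13}\qquad\text{or}\qquad\mathcal T\subseteq\mathcal W\subseteq\mathcal T_{13}.$$
For every finitely presented group $G$, the word problem of $G$ is many-one reducible to that of some finitely presented member of $\mathcal W$. In particular, $\mathcal W$ has an unsolvable word problem.

*Proof.* Use the order case under the first hypothesis and the tolerance case under the second. Choose $n\ge2$ such that $\mathcal W$ contains $\mathcal P_n$ or $\mathcal T_n$ respectively. Take $D$, $\tilde D$ and $o$ from Proposition 8. Fix an arc $c\to o$ and a directed walk $U$ of length two starting at $o$.

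Let $A$ be presented in $\mathcal W$ by the generators $F(D)\cup\{y\}$, the multiplication table of $F(D)$, and one more relation. This relation is $a_o\tau_o(y)=a_o$ in the order case, and $yo=c$ in the tolerance case. Then $z=\tau_o(y)$ is a token at $o$. It suffices to prove
$$w=1\text{ in }G\quad\text{if and only if}\quad\tau_{W_wU}(z)=\tau_U(z)\text{ in }A.\tag{red}$$

Suppose that $w=1$. Elementary moves within $W_w$ transform $W_wU$ into $U$. By Proposition 9(1), the element reached at the start of a replaced subwalk is a token. At least two steps follow that subwalk. So by Proposition 9(2), no move changes the final value.

Suppose that $w\ne1$. A model of the presentation is constructed below, with elements $\kappa(\tilde d)$ for $\tilde d\in\tilde D$. These will be distinct within each fibre and will satisfy
$$\tau_e(\kappa(\tilde d))=\kappa(\tilde e)\quad\text{for every arc }\tilde d\to\tilde e\text{ above }d\to e.\tag{path}$$
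Recall that a covering of a connected graph is trivial over any subgraph whose cycles have only closed lifts.

- **Order case.** Let $\pi:F(\tilde D)\to F(D)$ be the induced map. It is a covering of comparability graphs. A union of $n$ principal down-sets contains at most $n$ elements $b_d$, so its cycles have length at most $2n$. They project to closed walks in $D$ of length at most $2n$. By Proposition 8(1), $\pi$ is trivial over the union. Hence $\mathsf B(\pi)\in\mathcal P_n$, and its fibres give a copy of $F(D)$.

  If $d$ has even level, let $\kappa(\tilde d)$ be the fibre of $a_d$ with $a_{\tilde d}$ replaced by $b_{\tilde d}$. If $d$ has odd level, interchange $a$ and $b$ in this definition. Computing pointwise over ${\downarrow}b_d\cup{\downarrow}b_e$, (swap) gives (path). Also $a_d\,\kappa(\tilde d)=a_d$.

- **Tolerance case.** Let $\pi:F(\tilde D)\sqcup F(D)\to F(D)$ be the covering with one extra, untwisted sheet. By Proposition 8(1), it is trivial over every set of at most $n$ points. Hence $\mathsf A(\pi)\in\mathcal T_n$, and the extra sheet is a copy of $F(D)$. Put $\kappa(\tilde d)=\tilde d$. The definition of $\circ$ gives (path), and it gives $\kappa(\tilde c)\circ o=c$ for $\tilde c$ above $c$.

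In either model, choose an arc $\tilde c\to\tilde o$ above $c\to o$, and interpret $y$ as $\kappa(\tilde c)$. The defining relations hold, and $z$ becomes $\kappa(\tilde o)$. By (path), the two sides of the equation in (red) become the values of $\kappa$ at the ends of the lifts of $W_wU$ and $U$ from $\tilde o$. These ends lie in the same fibre. They differ by Proposition 8(2) and uniqueness of lifting. So the equation fails in $A$. ∎

## 7. The Dichotomy

**Theorem 11.** Let $\mathcal K$ be a product-closed class of reflexive approximation spaces, and let $\mathcal V=\mathcal V(\mathcal K)$.

1. If all relations in $\mathcal K$ are equivalences, then $\mathcal V$ is finitely based.
2. Otherwise $\mathcal V$ is inherently nonfinitely based, and every finitely based variety between $\mathcal V$ and $\mathcal V_{13}$ has an unsolvable word problem. This includes $\mathcal V_n$ for every $n\ge13$.

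*Proof.* (1) If no member has two distinct related points, then $\mathcal V$ is trivial or is defined by $xy=y$. If no member has two unrelated points, then $\mathcal V$ is trivial or is defined by $xy=x$.

In the remaining case, a product of two members contains the three-point space $E$ with classes $\{0,1\}$ and $\{2\}$. Let $s$ be a point of any equivalence space. Sending $s$ to $0$, the rest of its class to $1$, and all other points to $2$ defines a groupoid homomorphism to $E$. These maps separate points. So $\mathcal V$ is the variety of Theorem 2.

(2) If some member is not symmetric, then by Proposition 1 the members of $\mathcal K$ contain all finite posets. Thus $\mathcal P\subseteq\mathcal V$ and $\mathcal V_{13}\subseteq\mathcal C_{13}$. If all members are symmetric, then they contain all finite tolerance spaces, and $\mathcal V=\mathcal T$. In both cases Theorems 6 and 10 apply. ∎

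Part (2) applies to partial orders, quasi-orders and tolerances. It also applies, with the operation (grp), to the up-directed parthood spaces of [10]. These are the reflexive antisymmetric spaces in which any two points have a common upper bound. They form a product-closed class containing the two-element chain.

**Corollary 12.** Fix a reflexive relation on a nonempty set of attribute values. The identities valid in the groupoids of all finite tables with distinct rows, formed as in Section 2.2, have a finite basis if and only if that relation is an equivalence.

*Proof.* These groupoids generate the same variety as the groupoids of the finite powers of the space of values. Apply Theorem 11. ∎

The two obstructions in Proposition 1 are familiar in rough set practice. One is dominance on binary attributes. The other is the tolerance on binary attributes with a missing value that matches both $0$ and $1$.

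## 8. Further Directions and Remarks

The following questions are not settled here.

- **Single finite spaces.** Theorem 6 needs arbitrarily long paths. It does not decide whether the groupoid of one finite space can be nonfinitely based.
- **Classes that are not product-closed.** The opposite groupoid of $\langle S,R\rangle$ belongs to the relation $R'$ given by $R'ab$ if and only if $a=b$ or $\neg Rba$. So long induced paths for $R'$ also give inherent nonfinite basedness. Are long induced paths for $R$ or $R'$ its only source among conservative groupoids?
- **Sharper undecidability.** The number 13 has not been optimized. Theorem 10 concerns finitely presented groupoids, and does not decide whether the equational theory of $\mathcal P_n$ is decidable.
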